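# The Cost of Distributed Exact Linearization Under Downwash Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Welde, and Matni showed that planar quadrotors coupled by thrust-dependent downwash are jointly differentially flat, and that each vehicle can compute its input from the flat outputs of its ancestors in the coupling graph. We ask whether other flat outputs, or controllers with memory, can do with less communication. Under a definiteness condition on the wake, we prove that every flat output, of any order, makes each vehicle's input depend on at least two components per ancestor. The condition holds near the evenly spaced column that their simulated swarm passes through, and on every acyclic graph for sufficiently weak wakes that decay along the thrust axis. Near such a column of $N$ vehicles, every regular dynamic feedback of communication radius $\rho$ that makes the closed loop linear, in any coordinates, needs at least $N(N-1)/\rho-4N$ controller states. If each wake reaches only the next $R$ vehicles and $\rho\ge 4R-1$, then $N(N-1)/(\rho-2R+1)$ states suffice locally. The cost comes from the spatial decay of the wake. With constant wake gains, 13 states per vehicle and communication along the coupling edges suffice near states with nonzero angular rates.

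## 1 Introduction

Differential flatness [2] turns a nonlinear control problem into a linear one. In a large network, this helps only if each subsystem can carry out its share of the transformation with nearby information. Yang, Welde, and Matni [1] proved that lower-triangular coupling preserves the flatness of regular pure-feedback subsystems. They also showed that the input of a subsystem depends only on the flat outputs of its ancestors. In their main example, a stack of quadrotors coupled by downwash, the ancestors of the lowest vehicle are the whole swarm. To obtain a local controller, they approximate the wake in two ways: they cut it off at a finite range, and they freeze the thrust that generates it.

The ancestor bound concerns one flat output, the vehicle positions. A flat system has many other flat outputs, involving arbitrarily many derivatives, and a controller may also carry states of its own. We show by example that both freedoms can remove the need for long-range communication. We then prove that, for the wake model of [1] near a vertical column, the first does not help and the second has a quadratic price. Both results follow from one fact: in any linear description of the swarm, a vehicle's thrust responds to each command no later than the velocity of any of its ancestors. A command that takes many hops to reach the lowest vehicle must therefore be held in memory until it gets there.

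### 1.1 Related Work

**Flatness of Networks.** The closest work is [1], which extends the flatness-preserving residuals of [3] to networks and gives upper bounds on communication. Hsieh et al. [4] preserve the flatness of a quadrotor team by learning interactions that depend only on positions and velocities. Zelazo and Faulwasser [5] study the flatness of consensus networks with a single input and relate relative degree to graph distance. We use a relation of that kind for the communication graph. Performance limits of local feedback are known for linear networks [6, 7]. We are not aware of an earlier lower bound on the memory of a distributed linearizing controller, or of a sparsity bound for downwash that covers all flat outputs.

**Obstructions to Linearization.** Studying a parametrization through its highest derivatives goes back to Hilbert [8]. It underlies the ruled-manifold criterion of Rouchon [9, 10] and Sluis [11], which Pomet [12] extended to dynamic equivalence. The first step in our proof of Theorem 1 is this argument. It is inconclusive here, because the wake is linear in thrust and the relevant manifolds are ruled. Our second step goes one derivative lower and produces a quadratic form. This form is akin to the generalized Legendre–Clebsch condition [13] and to the obstruction to decoupling vector fields in mechanical systems [14]. Our constructions use two classical tools: delaying inputs with integrators [15], and the canonical form of a linear time-varying system [17].

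### 1.2 Contributions

We make three contributions.

- **A Bound for All Flat Outputs:** Under a definiteness condition, no flat output reduces the number of components that a vehicle needs below the ancestor bound of [1] (Corollary 4). We verify the condition for evenly spaced columns and for weak decaying wakes on arbitrary acyclic graphs.
- **A Sharp Trade-off Between Memory and Communication:** Near a column with a wake of fixed range, regular exact linearization with radius $\rho$ takes $(1+o(1))N^2/\rho$ controller states when $\rho\to\infty$ and $\rho/N\to0$ (Corollary 7). The lower bound also holds without a cutoff.
- **An Example That Beats the Ancestor Bound:** With constant wake gains, a chain has a flat output for which each input depends on at most three vehicles' outputs. It is defined near states with nonzero angular rates (Proposition 9).

### 1.3 Notation

Superscripts index vehicles, $\phi^{(q)}$ is the $q$-th time derivative of $\phi$, and $[N]=\{1,\dots,N\}$. The set $\mathbf{Anc}(i)$ consists of $i$ and all nodes with a directed path to $i$. We write $e=(0,1)$ for the upward direction and $(s)_+=\max\{s,0\}$. All maps are smooth.

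## 2 Problem Formulation

We use the planar quadrotors of [1], scaled to unit mass and inertia. Vehicle $i$ has position $p^i\in\mathbb R^2$, thrust $T^i$, attitude $\theta^i$, and thrust axis $n^i=(-\sin\theta^i,\cos\theta^i)$. Its state is $x^i=(p^i,\dot p^i,T^i,\theta^i,\dot T^i,\dot\theta^i)$, and

$$
\ddot p^i=T^in^i-\Big(g+\sum_j c_{ij}T^j\Big)e,\qquad (\ddot T^i,\ddot\theta^i)=u^i. \tag{1}
$$

The coupling graph $\mathcal G$ is fixed, and each of its edges $(j,i)$ has $j<i$. The *wake gain* $c_{ij}$ is a positive function of $p^j-p^i$ if $(j,i)$ is an edge, and is zero otherwise. Let $C=(c_{ij})$ and $\sigma_i=\cos\theta^i$. We work on an open set $\mathcal X$ of states with all $T^i>0$ and $\sigma_i>0$.

We say that $\mathcal G$ has *range* $R$ if its edges are the pairs with $1\le i-j\le R$. The exact model of [1] has range $N-1$.

The recursion

$$
T^in^i=\ddot p^i+\Big(g+\sum_{j<i}c_{ij}T^j\Big)e \tag{2}
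$$

gives $(T^i,\theta^i)$ in terms of the positions and accelerations of $\mathbf{Anc}(i)$. Differentiating it shows that $x$ and $(p,\dot p,\ddot p,p^{(3)})$ are related by a local diffeomorphism, and that $u^i$ is a function of $p^j,\dots,(p^j)^{(4)}$ for $j\in\mathbf{Anc}(i)$. This is the construction of [1]. The following definition covers its alternatives.

**Definition 1 (Linear Parametrization).** Let $\dot z=Az+Bv$ be a linear system, possibly with $\dim z=0$. Regard $z,v,\dot v,\dots$ as independent variables on a nonempty open set $\mathcal O$ that constrains finitely many of them. The time derivative of a function of finitely many of these variables is given by

$$
D=(Az+Bv)\cdot\partial_z+\sum_{q\ge0}v^{(q+1)}\cdot\partial_{v^{(q)}}.
$$

A *linear parametrization* is a pair $(x,u)$ of such functions, with $x(\mathcal O)\subseteq\mathcal X$, that satisfies (1) when time derivatives are read as $D$. It is *regular* if, for every $K$, the components of $p,Dp,\dots,D^Kp$ have independent differentials at some point of $\mathcal O$.

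Regularity says that no differential constraint is imposed on the positions. It follows from the usual invertibility requirement in dynamic feedback linearization [16]. Every flat output $y$ gives a regular parametrization on each open subset of its domain, with $\dim z=0$ and $v=y$.

**Definition 2 (Distributed Linearizing Controller).** Let $d$ be the distance in a connected undirected communication graph on $[N]$. Vehicle $i$ has a controller state $\xi^i$ of any finite dimension, a virtual input $v^i\in\mathbb R^2$, and a control law

$$
(u^i,\dot\xi^i)=\kappa^i\Big((x^j,\xi^j,v^j)_{d(i,j)\le1},\ (p^j,\dot p^j,T^j,\theta^j)_{j\in[N]}\Big). \tag{3}
$$

The controller is *linearizing* if, on some open set, a diffeomorphism $(x,\xi)\mapsto z$ brings the closed loop to the form $\dot z=Az+Bv$ and the resulting parametrization is regular. It has *radius* $\rho$ if the communication graph joins $i$ and $j$ exactly when $1\le|i-j|\le\rho$.

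**Remark 1.** No sparsity is required of the diffeomorphism, of $A$, or of $B$. The second argument of (3) gives every vehicle all positions, velocities, thrusts, and attitudes for free, and hence all accelerations. This strengthens the lower bound, and our constructions do not use it. An instantaneous relay through several vehicles counts as a direct link between its endpoints.

We first prove a constraint on all linear parametrizations (Theorem 1). We apply it to flat outputs in Section 4 and to controllers in Section 5.

## 3 Definite Coupling

Fix a vehicle $b$, and let all indices range over $\mathbf{Anc}(b)$. Define positive weights by the backward recursion

$$
w_b=1,\qquad w_j=\sum_i w_i\sigma_ic_{ij}\quad(j\ne b). \tag{4}
$$

For $\lambda\in\mathbb R^{\mathbf{Anc}(b)}$, set

$$
\nu^i=\lambda_in^i-(C\lambda)_i\,e,\qquad Q_b(\lambda)=\sum_{i,j}w_i\sigma_i\lambda_j\,\nabla c_{ij}\cdot(\nu^i-\nu^j). \tag{5}
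$$

Here $\nu^i$ is the change in the acceleration of vehicle $i$ when the thrusts change by $\lambda$. The quadratic form $Q_b$ measures how the wake gains vary when the vehicles are displaced in these directions.

**Definition 3 (Definite State).** A state is *definite* if, for every $b$, we have $Q_b(\lambda)>0$ whenever $\lambda\ne0$ and $\lambda_b=0$. The definite states form an open set $\mathcal X_+\subseteq\mathcal X$.

We give two classes of definite states after the main theorem. To state it, fix a linear parametrization and a scalar component $v_k$ of $v$. Let $B_k$ be the corresponding column of $B$, and define

$$
Y_l=\frac{\partial}{\partial v_k^{(-l)}}\quad(l\le0),\qquad Y_l=(A^{l-1}B_k)\cdot\partial_z\quad(l\ge1).
$$

These vector fields are constant, so they commute with each other. Direct computation gives

$$
Y_lD=DY_l+Y_{l+1}. \tag{6}
$$

The *relative degree* of a scalar or vector function $\phi$ is

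$$
\operatorname{rd}_k(\phi)=\min\{l:Y_l\phi\not\equiv0\}\in\mathbb Z\cup\{\infty\}.
$$

By (6) and the chain rule,

$$
\operatorname{rd}_k(D\phi)=\operatorname{rd}_k(\phi)-1,\qquad \operatorname{rd}_k\big(h(\phi_1,\dots,\phi_s)\big)\ge\min_t\operatorname{rd}_k(\phi_t). \tag{7}
$$

**Theorem 1.** *In every linear parametrization with $x(\mathcal O)\subseteq\mathcal X_+$,*

$$
\operatorname{rd}_k(T^b)\le\operatorname{rd}_k(p^j)-1\qquad\text{for all }k,\ b\in[N],\ j\in\mathbf{Anc}(b).
$$

*Proof.* Fix $k$ and $b$, and let indices range over $\mathbf{Anc}(b)$. Put $r=\min_j\operatorname{rd}_k(p^j)$. If $r=\infty$, there is nothing to prove. Otherwise, suppose for contradiction that $\operatorname{rd}_k(T^b)\ge r$. Write

$$
X=Y_r,\qquad Y=Y_{r-1},\qquad Z=Y_{r-2},\qquad \mathcal L=Y^2-2XZ.
$$

Then $Y$ and $Z$ annihilate $T^b$, every $p^i$, and every $c_{ij}$.

We need three identities. First, let $a^i=D^2p^i$. Equation (6) gives $Y_lD^2=D^2Y_l+2DY_{l+1}+Y_{l+2}$, so

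$$
Za^i=Xp^i,\qquad Ya^i=2DXp^i+Y_{r+1}p^i.
$$

Hence $Z^2a^i=XZp^i=0$ and $Y^2a^i=2(DY+X)Xp^i=2X^2p^i=2XZa^i$. That is,

$$
Z^2a^i=0,\qquad \mathcal La^i=0. \tag{8}
$$

Second, let $U,V\in\{X,Y,Z\}$. Apply $UV$ to (2) and take the inner product with $n^i$. Since $|n^i|=1$, we have $n^i\cdot Un^i=0$ and $n^i\cdot UVn^i=-Un^i\cdot Vn^i$. Thus

$$
UVT^i=n^i\cdot UVa^i+\sigma_i\sum_jUV(c_{ij}T^j)+T^i\,Un^i\cdot Vn^i. \tag{9}
$$

Third, for any numbers $s_i$ and $f_i$, multiplying by $w_i$, summing, and using (4) shows that

$$
s_i=\sigma_i\sum_jc_{ij}s_j+f_i\ \text{ for all }i\quad\Longrightarrow\quad s_b=\sum_iw_if_i. \tag{10}
$$

*Step 1.* By (8) and (9),

$$
Z^2T^i=\sigma_i\sum_jc_{ij}Z^2T^j+T^i|Zn^i|^2.
$$

Then (10) gives $0=Z^2T^b=\sum_iw_iT^i|Zn^i|^2$, so $Zn^i=0$ for all $i$. Put $\lambda_i=ZT^i$, and note that $\lambda_b=0$. Applying $Z$ to (1) now yields

$$
Xp^i=Za^i=\nu^i,\qquad\text{and hence}\qquad Xc_{ij}=\nabla c_{ij}\cdot(\nu^j-\nu^i).
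$$

*Step 2.* Since $Yc_{ij}=Zc_{ij}=0$, the product rule gives

$$
\mathcal L(c_{ij}T^j)=c_{ij}\,\mathcal LT^j-2\lambda_j\,Xc_{ij}.
$$

Using (8), (9), and $Zn^i=0$, we obtain

$$
\mathcal LT^i=\sigma_i\sum_jc_{ij}\,\mathcal LT^j+T^i|Yn^i|^2+2\sigma_i\sum_j\lambda_j\nabla c_{ij}\cdot(\nu^i-\nu^j).
$$

By (10),

$$
0=\mathcal LT^b=\sum_iw_iT^i|Yn^i|^2+2Q_b(\lambda).
$$

Definiteness forces $\lambda=0$ at every point of $\mathcal O$. Therefore $Xp^i=\nu^i\equiv0$ for all $i$, which contradicts the choice of $r$. ∎

The proof uses neither the attitude dynamics nor the dimension of the space. Theorem 1 thus also holds with drag torques, and for spatial vehicles with $\sigma_i=n^i\cdot e$.

Our first class of definite states needs no bound on the strength of the wake.

**Proposition 2 (Evenly Spaced Columns).** *Let $\mathcal G$ have range $R\ge1$. Consider a state at which all $\theta^i=0$ and, on every edge,*

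$$
c_{ij}=c_{i-j},\qquad\nabla c_{ij}=-\gamma_{i-j}\,e,
$$

*where $c_1\ge\dots\ge c_R>0$ and $\gamma_1>\dots>\gamma_R>0$. This state is definite.*

*Proof.* Set $c_t=\gamma_t=0$ for $t\notin[R]$, and fix $b$, so that indices range over $[b]$. We have $\nu^i=((I-C)\lambda)_i\,e$. Hence $Q_b(\lambda)=\lambda^\top M\lambda$, where

$$
M_{jk}=\sum_{i>j}w_i\gamma_{i-j}\big[(I-C)_{jk}-(I-C)_{ik}\big].
$$

By (4), $w_k=\sum_{i>k}w_ic_{i-k}$ for $k<b$. The off-diagonal entries are therefore

$$
M_{jk}=\begin{cases}
-\sum_{i>j}w_i\gamma_{i-j}(c_{j-k}-c_{i-k}), & k<j,\\[2pt]
-\sum_{i>k}w_ic_{i-k}(\gamma_{k-j}-\gamma_{i-j}), & j<k<b,\\[2pt]
-\gamma_{b-j}, & j<k=b.
\end{cases}
$$

All of them are nonpositive, and $M_{j,j+1}<0$ for every $j<b$.

The row sums are

$$
(M\mathbf 1)_j=\sum_{i>j}w_i\gamma_{i-j}(c_j+\dots+c_{i-1})\ge0.
$$

For the column sums, let $\Gamma=(\gamma_{i-j})$ and $\bar\gamma_i=\gamma_1+\dots+\gamma_{i-1}$. The matrices $\Gamma$ and $C$ are lower-triangular Toeplitz, so they commute. By (4), $w^\top(I-C)$ is the $b$-th coordinate row. For $k<b$, this gives

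$$
\begin{aligned}
(M^\top\mathbf 1)_k&=\big(w^\top\Gamma(I-C)\big)_k-\sum_iw_i\bar\gamma_i(I-C)_{ik}\\
&=\gamma_{b-k}+\sum_{i>k}w_ic_{i-k}(\bar\gamma_i-\bar\gamma_k)\ge0.
\end{aligned}
$$

Finally,

$$
2\lambda^\top M\lambda=\sum_{j\ne k}(-M_{jk})(\lambda_j-\lambda_k)^2+\sum_k(M\mathbf 1+M^\top\mathbf 1)_k\,\lambda_k^2.
$$

If $\lambda_b=0$, every term on the right is nonnegative. If the total is zero, then $\lambda_j=\lambda_{j+1}$ for all $j<b$, so $\lambda=0$. ∎

Appendix A shows that the wake of [1] satisfies these hypotheses, with or without a cutoff, at the midpoint of the maneuver simulated there. Our second class allows any graph and large attitudes.

**Proposition 3 (Weak Decaying Wakes).** *Let $\alpha,\beta,\varepsilon>0$ satisfy $2\sqrt\varepsilon+\varepsilon<\alpha/\beta$. A state is definite if $\sum_jc_{ij}\le\varepsilon\sigma_i$ for all $i$ and, on every edge,*

$$
-\nabla c_{ij}\cdot n^j\ge\alpha c_{ij},\qquad|\nabla c_{ij}|\le\beta c_{ij}.
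$$

*Proof.* Fix $b$ and $\lambda$ with $\lambda_b=0$. Put $\omega_{ij}=w_i\sigma_ic_{ij}$ and $\|\lambda\|^2=\sum_iw_i|\lambda_i|^2$, and use the same norm for $\nu$. Then $\sum_j\omega_{ij}\le\varepsilon w_i$. Also $\sum_i\omega_{ij}\le w_j$, with equality for $j\ne b$. By Cauchy–Schwarz,

$$
\|C\lambda\|^2\le\varepsilon\sum_{i,j}\omega_{ij}\lambda_j^2=\varepsilon\|\lambda\|^2,\qquad\text{so}\qquad\|\nu\|\le(1+\sqrt\varepsilon)\|\lambda\|.
$$

Expanding $\nu^j$ in (5) and applying Cauchy–Schwarz again,

$$
\begin{aligned}
Q_b(\lambda)&\ge\sum_{i,j}\omega_{ij}\Big(\alpha\lambda_j^2-\beta|\lambda_j|\big(|(C\lambda)_j|+|\nu^i|\big)\Big)\\
&\ge\alpha\|\lambda\|^2-\beta\|\lambda\|\big(\|C\lambda\|+\sqrt\varepsilon\,\|\nu\|\big)\\
&\ge\big(\alpha-\beta(2\sqrt\varepsilon+\varepsilon)\big)\|\lambda\|^2.
\end{aligned}
$$

The last coefficient is positive by assumption. ∎

For example, take any graph $\mathcal G$ and gains proportional to $\exp(-\beta(p^j_2-p^i_2))$. With $\alpha=\beta/2$ and $\varepsilon=1/20$, a state is definite whenever all $|\theta^i|<\pi/3$ and all $\sum_jc_{ij}<1/40$. These thresholds do not depend on $N$.

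## 4 Structural Limits of Every Flatness Diffeomorphism

Let $y=(y_1,\dots,y_{2N})$ be any flat output of (1). It may depend on the states of all vehicles and on any number of input derivatives. Write $u^i=\Psi^i(y,\dot y,\dots)$. Let $\mathcal S^i\subseteq[2N]$ be the set of $k$ such that $\Psi^i$ depends on $y_k$ or one of its derivatives.

**Corollary 4.** *If the domain of $y$ includes a definite state, then*

$$
|\mathcal S^i|\ge2\,|\mathbf{Anc}(i)|\qquad\text{for all }i.
$$

*If all states in the domain are definite, then also $\mathcal S^j\subseteq\mathcal S^i$ for every $j\in\mathbf{Anc}(i)$.*

*Proof.* Restricting the domain can only shrink $\mathcal S^i$, so assume that all its states are definite. Let $k\notin\mathcal S^i$. Since $\dim z=0$, we have $\operatorname{rd}_k(u^i)=\infty$, and (7) gives $\operatorname{rd}_k(T^i)=\infty$. By Theorem 1, the positions of $\mathbf{Anc}(i)$ do not depend on $y_k$ or its derivatives. By (2), neither do the inputs of $\mathbf{Anc}(i)$. This proves the inclusion.

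Suppose that $p$ involves derivatives of $y$ up to order $q$. The positions of $\mathbf{Anc}(i)$ and their first $K$ derivatives then depend on at most $|\mathcal S^i|(q+K+1)$ variables. Regularity gives

$$
2|\mathbf{Anc}(i)|(K+1)\le|\mathcal S^i|(q+K+1).
$$

Letting $K\to\infty$ proves the bound. ∎

The flat output $y=p$ of [1] attains this bound for all vehicles at once. Near a column, the lowest vehicle needs all $2N$ components of every flat output, even if each wake reaches only the next vehicle. Thus the cutoff in [1] cannot by itself yield a local flatness diffeomorphism.

## 5 Distributed Linearizing Controllers

A controller need not evaluate $\Psi^i$ from flat outputs. It can work in other coordinates and pass information along through its own states. Theorem 1 bounds the number of states this takes.

**Theorem 5.** *Suppose that $\mathbf{Anc}(N)=[N]$. Every distributed linearizing controller operating on definite states satisfies*

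$$
\dim\xi\ge2\sum_{j=1}^N\big(d(j,N)-2\big)_+.
$$

*Proof.* Fix a component $v_k$ of the virtual input $v^j$, and let $r=\operatorname{rd}_k(p)$. We claim that

$$
r\ge r_k:=\max\{4,\ d(j,N)+2\}. \tag{11}
$$

We may assume that $r<\infty$. Put $s_i=\operatorname{rd}_k(u^i,D\xi^i)$. Since $u^i$ and $D\xi^i$ are functions of $(z,v)$, we have $s_i\ge0$. By (7), $\operatorname{rd}_k(T,\theta)\ge2$. Equation (1) then gives $r-2\ge\min\{r,2\}$, so $r\ge4$.

Next consider the arguments of $\kappa^i$ in (3), which are of three kinds.

- By (2) and (7), all of $p,\dot p,T,\theta$ have relative degree at least $r-2$.
- The remaining states $(\xi^l,\dot T^l,\dot\theta^l)$ of a vehicle $l$ have relative degree $s_l+1$.
- The virtual inputs $v^l$ with $l\ne j$ have infinite relative degree.

Suppose that $s_i\le r-3$ and $d(i,j)>1$. By (7), some argument of $\kappa^i$ has relative degree at most $s_i$, and it must be of the second kind. Hence some neighbor $l$ of $i$ has $s_l\le s_i-1$.

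Theorem 1 gives $s_N\le\operatorname{rd}_k(D^2T^N)\le r-3$. Starting at $N$, we can therefore walk through the communication graph, decreasing $s$ at each step, until we are within distance one of $j$. Since $s\ge0$, this takes at most $r-3$ steps. Thus $d(j,N)\le r-2$, which proves (11).

Now take $K\ge\max_kr_k$. By (7) and (11), the functions $p,Dp,\dots,D^Kp$ depend only on $z$ and on the variables $v_k^{(q)}$ with $q\le K-r_k$. Regularity gives

$$
2N(K+1)\le\dim z+\sum_{k=1}^{2N}(K+1-r_k).
$$

Since $\dim z=8N+\dim\xi$, we conclude that $\dim\xi\ge\sum_k(r_k-4)$. ∎

To approach this bound, we delay each vehicle's commands in proportion to its distance from the bottom of the swarm. The position derivatives would be the natural controller states, but recovering a thrust derivative from them requires running (2) from the top. We therefore store thrust derivatives at regular intervals, in exchange for an equal number of altitude derivatives.

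**Theorem 6.** *Let $\mathcal G$ have range $R$, and let $\rho\ge4R-1$. Near every state in $\mathcal X$, there is a linearizing controller of radius $\rho$ that uses no global measurements and satisfies*

$$
\dim\xi\le\frac{N(N-1)}{\rho-2R+1}.
$$

*Proof.* Put $m=\rho-2R+1\ge2R$ and $\ell_i=\lfloor(N-i)/m\rfloor$. The vehicles with a common value of $\ell_i$ form a *block*. Each block has $m$ consecutive vehicles, except that the top block may have fewer. The target linear system consists of the integrator chains

$$
z^i=\big(p^i,\dots,(p^i)^{(3+\ell_i)}\big),\qquad(p^i)^{(4+\ell_i)}=v^i.
$$

Since $\ell_j\ge\ell_i$ for $j\le i$, equation (2) shows that $(T^i)^{(q)}$ is a function of $z$ for $q\le1+\ell_i$.

*Controller states.* In a block with at least $2R$ vehicles, let $E$ be the last $R$ vehicles and $E'$ the $R$ vehicles before them. In a shorter block, let both sets be empty. For each $q=4,\dots,3+\ell_i$, vehicle $i$ stores $(p^i)^{(q)}$, with two changes:

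- a vehicle in $E'$ omits the vertical component;
- a vehicle in $E$ also stores $(T^i)^{(q-2)}$.

Hence $\dim\xi=2\sum_i\ell_i\le N(N-1)/m$.

*Change of coordinates.* Let $G=\operatorname{diag}(1/\sigma_i)-C$. By (2), the Jacobian of the thrusts with respect to the vertical accelerations is $G^{-1}$. For $q\ge4$, it follows that $T^{(q-2)}$ is affine in $p^{(q)}$, and that $G^{-1}$ is the coefficient of the vertical components. Since $G$ is lower-triangular and $E'$ and $E$ are adjacent intervals,

$$
(G^{-1})_{EE'}=(G_{EE})^{-1}\,C_{EE'}\,(G_{E'E'})^{-1}.
$$

The matrix $C_{EE'}$ is triangular with diagonal entries $c_{i,i-R}>0$, so this product is invertible.

The state $x$ determines the position derivatives up to order three. We can then recover the omitted components by solving invertible linear systems, for increasing $q$ and, within each order, from the top block down. Thus $z\mapsto(x,\xi)$ is a local diffeomorphism.

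The quantities $u$ and $D\xi$ are functions of $(z,v)$. Expressing them in terms of $(x,\xi,v)$ defines the controller. Its closed loop is the target linear system in the coordinates $z$. It is regular because the position derivatives are themselves independent variables.

*Locality.* Fix a block $J$ with $\ell_i=\ell$. Let $U$ be the $2R$ vehicles before $J$, or all vehicles before $J$ if there are fewer. Let $I\subseteq U$ be the vehicles outside $J$ that have an edge into $J$. We claim that $(x^j,\xi^j)_{j\in U}$ determines

$$
(p^j)^{(q)},\ (T^j)^{(q)}\qquad(j\in I,\ 0\le q\le\ell+2). \tag{12}
$$

If $J$ is the top block, then $I$ is empty. Otherwise the preceding block has $\ell_j=\ell+1$, and there are two cases.

If that block has at least $2R$ vehicles, then $I$ is its set $E$, and $U=E\cup E'$. The derivatives $\ddot p^j$ and $(p^j)^{(3)}$ follow from (1) and the physical states in $U$. All other quantities in (12) are entries of $x^j$ or $\xi^j$.

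If that block is shorter, then it is the top block and equals $U$. Its states determine all of its $z^j$, and (2) gives (12).

Equation (2) for $i\in J$ and its first $\ell+2$ derivatives involve vehicles outside $J$ only through (12). Hence the recovery of $z^i$ and the evaluation of $u^i$ and $D\xi^i$, for $i\in J$, use only $(x^j,\xi^j,v^j)_{j\in J\cup U}$. The set $J\cup U$ is an interval of at most $m+2R=\rho+1$ vehicles, so radius $\rho$ suffices. ∎

Each vehicle recovers its own $z^i$ from the same data. A linear error feedback for $v^i$, as in [1], can therefore be added with no further communication.

**Corollary 7.** *Let $x^*$ be a column state as in Proposition 2. Let $\operatorname{mem}(N,\rho)$ be the least $\dim\xi$ among linearizing controllers of radius $\rho$ that operate on a neighborhood of $x^*$ in $\mathcal X_+$, or $\infty$ if there are none. Then*

$$
\frac{N(N-1)}{\rho}-4N\ \le\ \operatorname{mem}(N,\rho)\ \le\ \frac{N(N-1)}{\rho-2R+1}.
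$$

*The lower bound holds for all $R$ and $\rho$, and the upper bound holds for $\rho\ge4R-1$. For fixed $R$, it follows that $\operatorname{mem}(N,\rho)=(1+o(1))N^2/\rho$ as $\rho\to\infty$ and $\rho/N\to0$.*

*Proof.* Apply Theorem 5 with $d(j,N)=\lceil(N-j)/\rho\rceil$, and apply Theorem 6. ∎

In particular, a controller with at most $s$ states per vehicle needs radius $\rho\ge(N-1)/(s+4)$. If the vehicles also measure and share their jerks, which belong to the flat states of [1], the lower bound holds with $\rho+R$ in place of $\rho$. This is because a vehicle's jerk is a function of the physical states within $R$ places of it.

## 6 Example: Constant Wake Gains

We now show that the definiteness hypothesis cannot be dropped. Suppose that every $c_{ij}$ is constant, so that $Q_b=0$. For a given attitude history, (1) is then linear in the positions and thrusts. This suggests using attitudes as flat outputs, together with the canonical form of [17].

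**Lemma 8.** *Consider the system*

$$
\ddot P=T\mu(\theta)+\varphi,\qquad P\in\mathbb R^3,\qquad\mu(\theta)=(-\sin\theta,\cos\theta,1),
$$

*and put $\chi=(P,\dot P)$. Near any point with $\dot\theta\ne0$ and $\ddot\theta=\dots=\theta^{(5)}=0$, there are row vectors $\psi_0,\dots,\psi_6$, the first six independent, such that $\eta=\psi_0\chi$ satisfies*

$$
\eta^{(q)}=\psi_q\chi+\pi_q\quad(q\le5),\qquad\eta^{(6)}=T+\psi_6\chi+\pi_6.
$$

*Here $\psi_q$ depends only on $\theta,\dots,\theta^{(5+q)}$, and $\pi_q$ depends only on these and on $\varphi$ and its derivatives.*

*Proof.* Write $\dot\chi=F\chi+Tb_0+(0,\varphi)$, where $F$ is the double-integrator matrix and $b_0=(0,\mu(\theta))$. Put $b_{l+1}=Fb_l-\dot b_l$. Then

$$
\exp(-Ft)\,b_l=\Big(-\frac{d}{dt}\Big)^l(-t\mu,\mu).
$$

Let $\theta=\theta_0+\omega t$ with $\omega\ne0$. The six entries of $(-t\mu,\mu)$ form a basis of solutions of $\partial_t^2(\partial_t^2+\omega^2)^2f=0$, so their Wronskian is nonzero. Hence $b_0,\dots,b_5$ are independent near the stated points.

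Choose $\psi_0$ with $\psi_0b_l=0$ for $l<5$ and $\psi_0b_5=1$. Set $\psi_{q+1}=\dot\psi_q+\psi_qF$. We have

$$
\frac{d}{dt}(\psi_qb_l)=\psi_{q+1}b_l-\psi_qb_{l+1}.
$$

By induction on $q$, the product $\psi_qb_l$ equals $0$ for $q+l<5$ and $1$ for $q+l=5$. Thus $\psi_0,\dots,\psi_5$ are independent. Differentiating $\eta$ gives the formulas, with $\pi_0=0$ and $\pi_{q+1}=\dot\pi_q+\psi_q(0,\varphi)$. ∎

**Proposition 9.** *Suppose that the wake gains are constant. The following hold near any state with all $\dot\theta^i\ne0$, for sufficiently small $\ddot\theta^i,\dots,(\theta^i)^{(5)}$.*

*(a) For every graph $\mathcal G$, there is a linearizing controller with 13 states per vehicle in which each vehicle reads only its own data and that of its in-neighbors.*

*(b) If $\mathcal G$ has range one, there is a flat output $(y^1,\dots,y^N)$, with $y^i\in\mathbb R^2$, such that $u^i$ depends only on $y^{i-1},y^i,y^{i+1}$ and their derivatives.*

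*Proof.* (a) Give vehicle $i$ two states $s^i,\dot s^i$ with $\ddot s^i=T^i$, and eleven states $\ddot\theta^i,\dots,(\theta^i)^{(12)}$. Define

$$
P^i=\Big(p^i_1,\ \ p^i_2+\sum_jc_{ij}s^j,\ \ s^i\Big).
$$

By (1), $\ddot P^i=T^i\mu(\theta^i)+(0,-g,0)$, so the vehicles are decoupled in these variables. By Lemma 8, the functions $\eta^i,\dots,(\eta^i)^{(7)}$ and $\theta^i,\dots,(\theta^i)^{(12)}$, for $i\in[N]$, are coordinates for the extended state.

Set $v^i=((\eta^i)^{(8)},(\theta^i)^{(13)})$. The coefficient of $\ddot T^i$ in $(\eta^i)^{(8)}$ is one, so this defines an invertible feedback for the extended inputs $(\ddot T^i,(\theta^i)^{(13)})$. The closed loop is therefore linear and regular. Besides its own data, vehicle $i$ uses only $s^j$ and $\dot s^j$ from its in-neighbors.

(b) For even $i$, take $y^i=(p^i_1,T^i)$. Since $\sin\theta^i=-\ddot p^i_1/T^i$, this output determines $\theta^i$ and $u^i$.

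For odd $i<N$, put $P=(p^i_1,\ p^i_2,\ -p^{i+1}_2/c_{i+1,i})$. Then $\ddot P=T^i\mu(\theta^i)+\varphi$, where

$$
\varphi=\Big(0,\ \ -g-c_{i,i-1}T^{i-1},\ \ \frac{g-T^{i+1}\cos\theta^{i+1}}{c_{i+1,i}}\Big)
$$

and the term in $T^{i-1}$ is absent for $i=1$. The outputs $y^{i-1}$ and $y^{i+1}$ determine $\varphi$. Take $y^i=(\theta^i,\eta)$. Lemma 8 then recovers $p^i$, $p^{i+1}_2$, and $T^i$, and hence $u^i$, from $y^{i-1},y^i,y^{i+1}$ and their derivatives.

If $N$ is odd, take $y^N=p^N$ and use (2). These $2N$ functions determine all states and inputs, so they form a flat output. ∎

On a chain, Proposition 2 applies for every slope $\gamma_1>0$ and at every angular rate. Near a column with nonzero angular rates, an arbitrarily small slope therefore raises the memory needed at any fixed radius from at most $13N$ to $\Omega(N^2)$. It also raises the number of flat output components needed by the lowest vehicle from at most four to $2N$.

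## 7 Conclusion

At definite states, no change of flat output improves the ancestor bound of [1]. Near a column with a wake of fixed range, memory can replace long-range communication, and exact linearization then costs asymptotically $N^2/\rho$ controller states for $1\ll\rho\ll N$. Freezing the thrust in the wake, as in [1], avoids this cost. Freezing the wake gains also avoids it, near states with nonzero angular rates.

These results are local and concern exact linearization. They do not limit stabilization or approximate tracking by other methods. We have not matched the memory bound for the wake without a cutoff, and we leave open the formations at which $Q_b$ is indefinite.

## A Definiteness of the Downwash Model

The drag force derived in [1, Appendix A] is $F_D=-c(\delta)T$, where $\delta=p^j-p^i$ and

$$
c(\delta)=C_3L^2\int_{-L/2}^{L/2}\delta_2^{-2}\exp\Big(-\frac{2C_2(\delta_1+l)^2}{\delta_2^2}\Big)\,dl.
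$$

Here $L$ is the vehicle size, and $C_2,C_3>0$. The function $c$ is even in $\delta_1$, so $\nabla c(0,h)$ is vertical.

At $\delta=(0,h)$, the integrand is $\phi(h)=h^{-2}\exp(-s)$, where $s=2C_2l^2/h^2$. Its derivatives are

$$
\phi'(h)=-2h^{-3}(1-s)\exp(-s),\qquad\phi''(h)=2h^{-4}(1-2s)(3-s)\exp(-s).
$$

If $h>\sqrt{C_2}\,L$, then $s<1/2$ throughout the integral. On this range, $c(0,h)$ is therefore positive, strictly decreasing, and strictly convex.

Consider a vertical column with level attitudes and spacing $h>\sqrt{C_2}\,L$. The numbers $c_t=c(0,th)$ and $\gamma_t=-\partial_2c(0,th)$ are positive and strictly decreasing in $t$. Proposition 2 thus applies for every $N$, every range $R$, and every wake strength $C_3$.

The simulations in [1] use $C_2=0.7$ and $L=0.3$, so $\sqrt{C_2}\,L<0.26$. Halfway through their reference trajectory, the vehicles form a vertical column with unit spacing and zero acceleration. By (2), all attitudes are then level, so that state is definite.
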